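# A direct proof of strong normalization for the calculus of intuitionistic belief

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perini Brogi's natural deduction system $\mathsf{IEL}^-$ for intuitionistic belief, in the propositional language $\to,\wedge,\vee,\bot,\Box$, comes with detour, permutation and $\bot$-conversions. We give a short, self-contained proof that their union is strongly normalizing. The modal rule may have any number of boxed premises, and conversions may act on any of them. We add two reductions that discard premises and apply the reducibility method to the enlarged relation. A single lemma then handles every conversion. The subformula property, decidability, consistency and the disjunction properties follow.

## Introduction

The Brouwer–Heyting–Kolmogorov interpretation explains each connective by saying what its proofs are. Artemov and Protopopescu [2] extended it to belief, reading $\Box A$ as "$A$ has been verified". Since proofs count as verifications, their logic contains the co-reflection scheme $A\to\Box A$.

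Perini Brogi [12] gave this logic a natural deduction system $\mathsf{IEL}^-$ with one modal rule. The main theorem of his subsequent paper [11] is **full normalization**: every sequence of detour, permutation and $\bot$-conversions is finite. It implies that the calculus is **analytic**.

The argument in [11] follows de Groote [5]. Permutations are bounded by a numerical norm, detours are simulated by a modified continuation-passing (CPS) translation, and $\bot$-conversions are postponed. The non-modal cases are taken from [5], and strong normalization of the simply typed $\lambda$-calculus is assumed.

Our proof works on the deductions themselves. We let a $\vee$-elimination reduce to either of its branches, whatever its major premise is. When a rule is permuted over a $\vee$-elimination, each branch of the result can then also be reached by reducing inside a premise of the original deduction. The ordinary induction hypothesis of a reducibility proof already covers such reductions. A second auxiliary reduction does the same for nested modal rules.

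This gives:

- a proof of full normalization with no translation, no postponement and no appeal to another normalization theorem;
- one short argument for all permutations and all $\bot$-conversions;
- a treatment of permutations at every boxed premise of the modal rule, where the translation of [11] can fail beyond the first (Remark 11).

Reducibility is due to Tait and Girard [16, 8], and our version descends from Prawitz's strong validity [15]. The use of auxiliary reductions also has precedents, of which Aschieri's [3] is the closest. We discuss them in the conclusion.

Section 1 fixes the calculus, Section 2 proves the normalization theorem, and Section 3 derives analyticity and its corollaries.

## 1. System $\mathsf{IEL}^-$

Formulas are built from atoms and $\bot$ by $\to,\wedge,\vee,\Box$. Axiomatically, the logic of belief adds $\Box(A\to B)\to\Box A\to\Box B$ and $A\to\Box A$ to intuitionistic propositional logic [2].

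### 1.1 Natural deduction

**Definition 1** ([12, 11]). $\mathsf{IEL}^-$ consists of the rules of propositional $\mathsf{NJ}$ and, for each $n\ge 0$, the rule

$$\frac{\Gamma\vdash\Box A_1\quad\cdots\quad\Gamma\vdash\Box A_n\qquad\Gamma,A_1,\dots,A_n\vdash B}{\Gamma\vdash\Box B}.$$

### 1.2 Modal $\lambda$-calculus

We identify deductions with typed terms, and formulas with types. The terms are

$$x\mid\lambda x.u\mid ts\mid\langle a_1,a_2\rangle\mid\pi_i t\mid\mathsf{in}_i a\mid\mathsf C_{x_1,x_2}(t,u_1,u_2)\mid\mathsf E(t)\mid\mathsf B_{x_1,\dots,x_n}(t_1,\dots,t_n)\ \mathsf{in}\ s.$$

The non-modal constructors are typed as usual. In particular, $\mathsf C$ is $\vee$-elimination and binds $x_i$ in $u_i$, and $\mathsf E$ is $\bot$-elimination. The $\mathsf B$-term binds $x_1,\dots,x_n$ in $s$. It has type $\Box B$ when $x_j:A_j$, $t_j:\Box A_j$ and $s:B$. For $n=0$ we write it as $\mathsf{box}(s)$.

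All terms and substitutions are well typed. Type annotations are left implicit, and bound variables are always chosen fresh.

An **introduction** is a term of the form $\lambda x.u$, $\langle a_1,a_2\rangle$, $\mathsf{in}_i a$ or $\mathsf{box}(a)$. All other compound terms are called **eliminations**, including the $\mathsf B$-terms with $n\geq1$. Their immediate subterms, or **arguments**, are classified as follows.

| Elimination | Major arguments | Minor arguments |
|---|---|---|
| $ts$ | $t$ | $s$ |
| $\pi_i t$ | $t$ | none |
| $\mathsf C_{x_1,x_2}(t,u_1,u_2)$ | $t$ | $u_1,u_2$ |
| $\mathsf E(t)$ | $t$ | none |
| $\mathsf B_{\vec x}(t_1,\dots,t_n)\ \mathsf{in}\ s$, with $n\ge1$ | $t_1,\dots,t_n$ | $s$ |

A **frame** $F[\ ]$ is an elimination with a hole in place of one major argument.

As is customary, we view $\bot$ as the empty disjunction. A **case term** $\mathsf{case}(t;\,x_i.u_i)_{i\in I}$ is $\mathsf C_{x_1,x_2}(t,u_1,u_2)$ if $I=\{1,2\}$, and $\mathsf E(t)$ if $I=\varnothing$.

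## 2. Normalization for $\mathsf{IEL}^-$-deductions

**Definition 2** (Conversions). We write $t>t'$ if $t'$ results from applying one of the following rules to a subterm of $t$. Any of the lists in (D4) may be empty.

- **(D1)** $(\lambda x.u)s>u[x:=s]$
- **(D2)** $\pi_i\langle a_1,a_2\rangle>a_i$
- **(D3)** $\mathsf C_{x_1,x_2}(\mathsf{in}_i a,u_1,u_2)>u_i[x_i:=a]$
- **(D4)** $\mathsf B_{\vec x,z,\vec x'}(\vec t,\ (\mathsf B_{\vec y}(\vec u)\ \mathsf{in}\ r),\ \vec t')\ \mathsf{in}\ s\ >\ \mathsf B_{\vec x,\vec y,\vec x'}(\vec t,\vec u,\vec t')\ \mathsf{in}\ s[z:=r]$
- **(D5)** $\mathsf B_x(t)\ \mathsf{in}\ x>t$
- **(P)** $F[\mathsf{case}(t;\,x_i.u_i)_{i\in I}]>\mathsf{case}(t;\,x_i.F[u_i])_{i\in I}$, for every frame $F$.

These are exactly the conversions of [11]. Rules (D1)–(D5) are its detour conversions (Definition 9 there). For $I=\{1,2\}$, the five kinds of frame give its five permutations (Definition 4 and equation (1)). For $I=\varnothing$, rule (P) reads $F[\mathsf E(t)]>\mathsf E(t)$ and gives its five $\bot$-conversions (Definition 21).

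### 2.1 Two auxiliary reductions

For the normalization proof we add a constant $*$ of each type. It is neither an introduction nor an elimination.

**Definition 3** (Extended reduction). An elimination $e$ **fires** to $o$, written $e\rhd o$, if $e$ rewrites to $o$ at the root by (D1), (D2), (D3) or one of these rules:

- **(F1)** $\mathsf C_{x_1,x_2}(t,u_1,u_2)\rhd u_i[x_i:=*]$, for $i=1,2$;
- **(F2)** $\mathsf B_{\vec x}(t_1,\dots,t_n)\ \mathsf{in}\ s\ \rhd\ \mathsf{box}(s[\vec x:=\vec a])$, where $n\ge1$ and, for each $j$, either $t_j=\mathsf{box}(a_j)$ or $a_j=*$.

We write $t\leadsto t'$ if $t'$ results from firing a subterm of $t$, or from applying (D4), (D5) or (P) to a subterm. The relations $\leadsto^*$, $\leadsto^+$ and $\leadsto^k$ denote any number of steps, at least one step, and exactly $k$ steps. A term is **SN** if no infinite $\leadsto$-sequence starts from it.

Since $\leadsto$ contains $>$, it suffices to prove that every term is SN.

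Inspection of the rules shows that $\leadsto$ preserves types, that each term has finitely many one-step reducts, and that only eliminations can be rewritten at the root. The rules are also stable under any substitution $\sigma$, so

$$t\leadsto t'\quad\text{implies}\quad t\sigma\leadsto t'\sigma\ \text{ and }\ u[x:=t]\leadsto^* u[x:=t'].\tag{S}$$

In particular, $t$ is SN whenever some $t\sigma$ is. Subterms of SN terms are SN.

By König's lemma, an SN term $t$ has a finite reduction tree. We may therefore define

$$\|t\|=\max\{\,k+\mathrm{size}(t') : t\leadsto^k t'\,\},$$

where size is the number of nodes in the syntax tree.

**Lemma 4.** *Let $t$ be SN.*

1. *If $t\leadsto t'$, then $\|t'\|<\|t\|$.*
2. *If $t_1,\dots,t_m$ are the immediate subterms of $t$, then $\|t_1\|+\dots+\|t_m\|<\|t\|$.*

*Proof.* For (1), prefix the given step to a sequence attaining $\|t'\|$. For (2), perform inside $t$, one after another, sequences attaining each $\|t_j\|$. The root adds one to the final size. ∎

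### 2.2 Reducibility

**Definition 5.** We define good introductions and reducible terms together, by induction on their type.

- $\lambda x.u$ is **good** if $u[x:=a]$ is reducible for every reducible $a$ of the type of $x$.
- $\langle a_1,a_2\rangle$, $\mathsf{in}_i a$ and $\mathsf{box}(a)$ are **good** if their immediate subterms are reducible.
- A term $t$ is **reducible** if it is SN and every introduction $v$ with $t\leadsto^* v$ is good.

**Lemma 6.**

1. *Reducts of reducible terms are reducible.*
2. *A term that is not an introduction is reducible if all its one-step reducts are. In particular, variables and $*$ are reducible.*
3. *An introduction is reducible if and only if it is good.*

*Proof.* Parts (1), (2) and the "only if" of (3) are immediate from the definition.

Let $v$ be good. Its immediate subterms are reducible (for $\lambda x.u$, take $a=x$), hence SN. Every reduction from $v$ takes place inside these subterms, so $v$ is SN. Each reduct of $v$ is again good by (1), together with (S) in the case of an abstraction. ∎

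**Definition 7.** An **outcome** of an elimination $e$ is a term obtained by making zero or more $\leadsto$-steps inside the major arguments of $e$ and then firing at the root. We call $e$ **safe** if its arguments are SN and its outcomes are reducible.

Explicitly, the outcomes are as follows.

| Elimination | Outcomes |
|---|---|
| $ts$ | $u[x:=s]$, where $t\leadsto^*\lambda x.u$ |
| $\pi_i t$ | $a_i$, where $t\leadsto^*\langle a_1,a_2\rangle$ |
| $\mathsf{case}(t;\,x_i.u_i)_{i\in I}$ | $u_i[x_i:=a]$ for $i\in I$, where $a=*$ or $t\leadsto^*\mathsf{in}_i a$ |
| $\mathsf B_{\vec x}(\vec t)\ \mathsf{in}\ s$ | $\mathsf{box}(s[\vec x:=\vec a])$, where for each $j$, $a_j=*$ or $t_j\leadsto^*\mathsf{box}(a_j)$ |

In the last two rows, choosing $*$ shows that each minor argument has a substitution instance occurring in an outcome. By (S), we obtain:

> **(†)** An elimination that is a case term or a $\mathsf B$-term is safe as soon as its major arguments are SN and its outcomes are reducible.

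**Lemma 8** (Main lemma). *Every safe elimination is reducible.*

*Proof.* For a safe elimination $e$, let $M(e)$ be the sum of $\|\cdot\|$ over its major arguments, and $m(e)$ the sum over its minor arguments. We use lexicographic induction on $(M(e),m(e))$, for eliminations of all forms and types at once. By Lemma 6(2), it suffices to show that $e'$ is reducible whenever $e\leadsto e'$.

*Case 1: the step is inside an argument.* The arguments of $e'$ are SN.

If the step is in a major argument, every outcome of $e'$ is an outcome of $e$, and $M$ decreases by Lemma 4(1). If it is in a minor argument, every outcome of $e'$ is a $\leadsto^*$-reduct of an outcome of $e$, by the table and (S). Here $M$ is unchanged and $m$ decreases.

Either way $e'$ is safe, and the induction hypothesis applies. In the remaining cases the step is at the root.

*Case 2: $e\rhd e'$.* Then $e'$ is an outcome of $e$, so it is reducible.

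*Case 3: rule (P).* Write

$$e=F[c],\qquad c=\mathsf{case}(t;\,x_i.u_i)_{i\in I},\qquad e'=\mathsf{case}(t;\,x_i.F[u_i])_{i\in I}.$$

Since $x_i$ is not free in $F$, an outcome of $e'$ has the form $F[u_i[x_i:=a]]$, where $a=*$ or $t\leadsto^*\mathsf{in}_i a$. Under either condition $c\leadsto^+u_i[x_i:=a]$. This outcome is therefore reached from $e$ by one or more steps inside the argument $c$, and it is reducible by Case 1 and Lemma 6(1).

The subterm $t$ of $c$ is SN, so $e'$ is safe by (†). Lemma 4(2) gives $M(e')=\|t\|<\|c\|\le M(e)$, and the induction hypothesis applies.

*Case 4: rule (D4).* Write $d=\mathsf B_{\vec y}(\vec u)\ \mathsf{in}\ r$ and

$$e=\mathsf B_{\vec x,z,\vec x'}(\vec t,d,\vec t')\ \mathsf{in}\ s,\qquad e'=\mathsf B_{\vec x,\vec y,\vec x'}(\vec t,\vec u,\vec t')\ \mathsf{in}\ s[z:=r].$$

If $\vec t,\vec u,\vec t'$ are all empty, the step is an instance of (F2), covered by Case 2. Otherwise $e'$ is an elimination. Consider an outcome of $e'$ that substitutes $\vec a,\vec b,\vec a'$ for $\vec x,\vec y,\vec x'$. The variables $\vec y$ are not free in $s$, and $\vec x,\vec x'$ are not free in $r$, so this outcome equals

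$$\mathsf{box}\big(s[\,\vec x:=\vec a,\ \ z:=r[\vec y:=\vec b],\ \ \vec x':=\vec a'\,]\big).$$

For each $j$, either $b_j=*$ or $u_j\leadsto^*\mathsf{box}(b_j)$. Hence $d\leadsto^*\mathsf{box}(r[\vec y:=\vec b])$, using (F2) if $\vec y$ is nonempty and no step otherwise. The displayed term is thus an outcome of $e$, so it is reducible.

The major arguments of $e'$ are SN, so $e'$ is safe by (†). Lemma 4(2) gives $\sum_j\|u_j\|<\|d\|$. Therefore $M(e')<M(e)$, and the induction hypothesis applies.

*Case 5: rule (D5).* Here $e=\mathsf B_x(t)\ \mathsf{in}\ x$ and $e'=t$, which is SN. By typing, any introduction to which $t$ reduces has the form $\mathsf{box}(a)$. This term is an outcome of $e$, hence reducible, hence good. So $t$ is reducible. ∎

### 2.3 Full normalization

**Proposition 9.** *If a substitution $\sigma$ replaces variables by reducible terms, then $t\sigma$ is reducible for every term $t$.*

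*Proof.* We use induction on $t$, for all $\sigma$ at once. Variables and $*$ are covered by the assumption and Lemma 6(2).

Let $t$ be compound. By the induction hypothesis:

> **(H)** The immediate subterms of $t\sigma$ are reducible, and remain so when reducible terms are substituted for the variables bound at the root.

If $t$ is an introduction, (H) says that $t\sigma$ is good, and Lemma 6(3) applies.

If $t$ is an elimination, the arguments of $t\sigma$ are SN by (H). Its major arguments are reducible, so every introduction to which they reduce is good. We check the four rows of the table of outcomes for $t\sigma$.

- $u[x:=s]$ is reducible because $\lambda x.u$ is good and $s$ is reducible.
- $a_i$ is reducible because $\langle a_1,a_2\rangle$ is good.
- In $u_i[x_i:=a]$, either $a=*$ or $\mathsf{in}_i a$ is good. So $a$ is reducible, and (H) applies.
- In $\mathsf{box}(s[\vec x:=\vec a])$, each $a_j$ is reducible for the same reason. By (H) this introduction is good, hence reducible.

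Thus $t\sigma$ is safe, and it is reducible by Lemma 8. ∎

**Theorem 10** (Full normalization). *No $\mathsf{IEL}^-$-deduction admits an infinite sequence of detour, permutation and $\bot$-conversions.*

*Proof.* By Proposition 9 with the empty substitution, every term is reducible, hence SN. Every $>$-step is a $\leadsto$-step. ∎

**Remark 11** (Several boxed premises). Case 3 does not depend on which major argument holds the case term. For the CPS translation, the position matters. Lemma 19 of [11] asserts that permutations leave the translation unchanged, and checks the modal case for $n=1$. Consider, for distinct variables $y$ and $z$, the term

$$\mathsf B_{x_1,x_2}\big(y,\ \mathsf C_{w_1,w_2}(z,u_1,u_2)\big)\ \mathsf{in}\ s.$$

Its translation by Definition 12 of [11] has the form $\lambda k.\,y(\cdots)$. After the permutation at the second argument, the translation has the form $\lambda k.\,z(\cdots)$. The asserted equality therefore fails for $n=2$. Theorem 10 shows that the normalization theorem of [11] nevertheless holds as stated.

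**Remark 12** (Truth). The table of proof terms in [11] also lists $\mathsf U t:\top$, although the grammar used there for normalization omits it. Theorem 10 extends to this constructor: count $\mathsf Ut$ as an introduction that is good when $t$ is SN. Section 3 concerns the language without it, since the normal term $\mathsf U(\lambda x.x)$ violates the subformula property.

## 3. Analyticity and corollaries

We now return to terms without $*$. A term is **normal** if no $>$-step applies to it. Conversions preserve types and create no free variables. By Theorem 10, every deduction therefore converts to a normal one with the same conclusion and no new assumptions. The consequences below are those drawn in [11], and the arguments follow Prawitz's pattern [15].

### 3.1 Subformula property

**Lemma 13.** *In a normal elimination $e$, the type of each major argument is a subformula of the type of a free variable of $e$.*

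*Proof.* We use induction on $e$. Let $t$ be a major argument. It is not a case term, since (P) would apply. It is neither an introduction nor a $\mathsf B$-term, since by typing one of (D1)–(D4) would apply.

So $t$ is a variable, an application or a projection. For a variable the claim is clear. Otherwise the type of $t$ is a subformula of the type of its own major argument, and we apply the induction hypothesis to $t$. Free variables of $t$ are free in $e$. ∎

**Theorem 14** (Subformula property). *A normal deduction of $A$ from $\Gamma$ contains only subformulas of members of $\Gamma\cup\{A\}$.*

*Proof.* Let $S$ be the set of these subformulas. We show by induction on a normal term $t$ that, if $t$ and its free variables have types in $S$, then so do all its subterms. It suffices to check the types of the immediate subterms and of the variables bound at the root.

For an introduction, these are subformulas of the type of $t$. For an elimination, the major arguments have types in $S$ by Lemma 13. The type of each minor argument or bound variable is a subformula of the type of a major argument or of the type of $t$. ∎

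**Corollary 15.** *For finite $\Gamma$, it is decidable whether $\Gamma\vdash A$ in $\mathsf{IEL}^-$.*

*Proof.* With $S$ as above, only the finitely many sequents $\Delta\vdash B$ with $\Delta\subseteq S$ and $B\in S$ are needed. Repeated boxed premises of the modal rule can be merged, so only finitely many rule instances are needed. Close the set of assumption sequents under these instances. ∎

### 3.2 Further properties

**Lemma 16** (Canonicity). *Every closed normal term is an introduction.*

*Proof.* It is not a variable, and by Lemma 13 it is not an elimination. ∎

**Corollary 17.** *The following hold in $\mathsf{IEL}^-$.*

1. *Consistency: $\nvdash\bot$.*
2. *Admissibility of reflection: if $\vdash\Box A$, then $\vdash A$.*
3. *Disjunction property: if $\vdash A\vee B$, then $\vdash A$ or $\vdash B$.*
4. *$\Box$-primality: if $\vdash\Box A\vee\Box B$, then $\vdash A$ or $\vdash B$.*
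5. *Modal disjunction property: if $\vdash\Box(A\vee B)$, then $\vdash\Box A$ or $\vdash\Box B$.*

*Proof.* Normalize and apply Lemma 16. No introduction has type $\bot$, those of type $\Box A$ have the form $\mathsf{box}(a)$, and those of type $A\vee B$ have the form $\mathsf{in}_i a$. This gives (1)–(3). For (4), apply (3) and then (2). For (5), apply (2), then (3), then the modal rule with $n=0$. ∎

## Conclusion and related works

Once (F1) and (F2) are added, full normalization for $\mathsf{IEL}^-$ rests on one fact: an elimination with SN arguments is reducible when its outcomes are. The proof does not retain the arithmetizability that [11] claims for the CPS method, since the logical complexity of the reducibility predicates grows with the type.

The calculus, its conversions, and the statements of Theorems 10 and 14 and their corollaries are Perini Brogi's [11, 12]. He returns to normalization in his thesis [13] and in [14], which again uses CPS translations. We have not checked the proofs in these two later texts, and Remark 11 concerns [11] only.

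Defining reducibility through the introductions that a term can reach goes back to Prawitz [15]. His treatment of permutations uses additional clauses about end segments of deductions, and Tatsuta [17] gives a complete account of it. Auxiliary reductions already appear in Leivant's variant of that proof [10]. The non-modal clauses of Definition 5 have the form used by Díaz-Caro and Dowek [6, 7], who also enlarge the reduction relation in order to prove termination.

The closest precedent for Case 3 is Aschieri [3]. He permutes eliminations over a non-deterministic choice operator, and obtains reducibility of the resulting branches from the fact that a choice reduces to either side. Rule (F1) lets $\vee$-elimination itself play that role. Our contribution is to carry this device through for $\mathsf{IEL}^-$, by means of (F2) and the uniform Lemma 8.

Other normalization proofs for non-modal calculi with permutations use inductive characterizations of the terminating terms [9], combinatorial analysis of reductions [4], or biorthogonality [1]. In those calculi an elimination has a single major premise. Lemma 8 allows any number of them, as the belief rule requires.
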